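# Eigenvalues of Shuffle-Once SGD: A Cycloid Law and Power-Law Cusps

Claude

*Autonomous unpublished manuscript*

## Abstract

One epoch of shuffle-once SGD on least squares multiplies the error by a product of rank-one updates. For isotropic Gaussian data, De Sa et al. (2026) computed the trace moments of this matrix. The matrix is not normal, so these moments do not locate its eigenvalues. We locate them, in three results. (1) For Gaussian data with general covariance, any aspect ratio and any step size in $(0,2)$, the eigenvalue distribution converges to a deterministic law. (2) For isotropic data this law has an explicit density. In the square case with unit step, the logarithms of the eigenvalues fill a region bounded by a cycloid. (3) For square data with a power-law spectrum of exponent $\beta$, the slow eigenvalues fill a cusp of order $1+\beta$. They are asymptotically uniform in hyperbolic area, with a density set only by the step size and the effective rank of the covariance.

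## 1 Introduction

For gradient descent on least squares, the eigenvalues of the iteration matrix are real and can be read directly from the data. Shuffle-once SGD also iterates one fixed matrix. With unit rows $u_1,\dots,u_m\in\mathbb R^d$ and the normalized (Kaczmarz) update, each epoch multiplies the error by

$$A=(I-\eta u_mu_m^\top)\cdots(I-\eta u_1u_1^\top).\tag{1}$$

De Sa, Ahle, Bulatov and Ré (2026) studied this matrix for isotropic Gaussian data. For $m=d$ and $\eta=1$ they found

$$\lim_{d\to\infty}\tfrac1d\mathbb E\operatorname{tr}A^n=\lim_{d\to\infty}\tfrac1d\mathbb E\operatorname{tr}(A^\top A)^n=\frac{n^n}{e^n\,n!}.\tag{2}$$

These are the moments of a measure on $[0,1]$, although, as they remark, the eigenvalues of $A$ are complex. The moments $\int z^n d\mu$ do not determine a measure in the plane, so (2) leaves a basic question open.

> **Where are the eigenvalues of the epoch matrix, and how does the spectrum of the data shape them?**

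**The cycloid law.** In the setting of (2), the eigenvalues spread over the two-dimensional teardrop bounded by

$$y\mapsto\exp\big(e^{iy}-1-iy\big),$$

which is the exponential of a cycloid. A uniformly chosen eigenvalue converges in law to

$$\exp\Big(\frac{r}{\sinh r}e^{iy}-r\coth r-iy\Big),\qquad 
\Pr(r\le s)=\coth s-\frac1{2s}-\frac{s}{2\sinh^2s},$$

where $y/r$ is standard Cauchy and independent of $r$.

**From power-law edges to cusps.** Write an eigenvalue as $e^{-\alpha-i\theta}$, so that its mode decays at rate $\alpha$ and rotates by $\theta$ per epoch. Suppose that $m=d$, the rows have covariance $\Sigma$, and the data spectrum has left-edge exponent $\beta$. Then the slow eigenvalues fill a cusp $|\theta|\le\text{const}\cdot\alpha^{1+\beta}$. Their number per unit hyperbolic area of the unit disc is asymptotically

$$\frac3\pi\Big(\frac1\eta-\frac12\Big)^2\,\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}.\tag{3}$$

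The edge of the data spectrum therefore sets the shape of the cusp, and the effective rank sets the density inside it.

Section 2 fixes the model. Sections 3–5 state the results, and Section 6 discusses their scope. Full proofs are in the appendices.

### 1.1 Related Work

**The Kaczmarz epoch matrix.** Its Gauss–Seidel form is due to Björck and Elfving (1979). Oswald and Zhou (2017) and Yu and Diakonikolas (2026) bound its convergence rate, and Hansen and Hochstenbach (2026) study its spectrum for fixed data. For products of random corank-one projections, Beenakker (2025) and Lee (2026) treat the singular values. De Sa et al. (2026) obtain (2) and the mixed moments $\operatorname{tr}A^j(A^\top)^l$. We know of no earlier result on the limiting eigenvalue distribution.

**Long products of random matrices.** The closest results concern Brownian motion on $GL(d,\mathbb C)$. Gudowska-Nowak et al. (2003) studied its spectrum by physics methods. Driver, Hall and Kemp (2022) computed the Brown measure of its free limit, and Brailovskaya et al. (2025) proved that the eigenvalues converge. Those increments are full-rank Gaussian matrices. The increments in (1) are real, symmetric and of rank one, and for $\eta=1$ every factor is singular.

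**Methods.** We use Girko's (1984) Hermitization in its $2\times2$ operator-valued form (Belinschi, Śniady and Speicher, 2018). Śniady (2002) showed that a little extra randomness regularizes a determinant. Our way of doing this, by exposing rows one at a time while tracking a truncated product of singular values, adapts an idea of Sah, Sahasrabudhe and Sawhney (2025) for sparse matrices. An inverse-square density like ours appears for scattering resonances in Haake et al. (1992).

## 2 Background and Problem Setup

**Assumption 1 (Gaussian data).** The rows $x_1,\dots,x_m$ are independent real $\mathcal N(0,\Sigma/d)$ vectors, $u_j=x_j/|x_j|$, and $m/d\to\rho\in(0,\infty)$. The eigenvalues $\sigma_1\le\dots\le\sigma_d$ of $\Sigma$ have mean $1$, and their empirical distribution converges to $\nu$. For fixed positive constants $c,C,P$, they satisfy $c(j/d)^P\le\sigma_j\le C$.

This allows power-law covariances and implies $\nu(\{0\})=0$. The step size $\eta\in(0,2)$ is fixed, so $\|A\|\le1$.

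### 2.1 The Technical Challenge

The eigenvalue distribution $\mu_A$ is $1/(4\pi)$ times the Laplacian of $\frac1d\log|\det(z-A)|^2$. There are two obstacles to finding the limit of this function.

1. **Length of the product.** The number of factors grows with $d$. A Fourier expansion in the position of an example within the epoch turns the product into a sum of asymptotically free Wishart matrices.
2. **Small singular values.** One exponentially small singular value of $z-A$ can change the limit. We show that the last $\delta d$ updates of the epoch prevent this.

### 2.2 Notation

- $b=1/\eta-1/2>0$.
- For $0<|z|<1$, write $z=e^{-\zeta}$ with $\zeta=\alpha+i\theta$, and put $\zeta_k=\zeta-2\pi ik$.
- We identify $\mathbb C$ with $\mathbb R^2\times\{0\}\subset\mathbb R^3$, and write $v^\dagger=v/|v|^2$.
- $\langle g\rangle=\lim_{K\to\infty}\sum_{|k|\le K}\int g(k,\sigma)\,d\nu(\sigma)$. All sums over $k$ are symmetric.
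- $s_1\ge s_2\ge\cdots$ are singular values, and $\Pi_\ell$ is the product of all but the $\ell$ smallest.
- For $r\ge0$ and $y\in\mathbb R$, set $h=r/\sinh r$, $p=r\coth r$ and $t=p-h\cos y$.

Constants $c,C$ may depend on $z,\eta,\rho$ and the constants in Assumption 1.

## 3 Main Result I: The Eigenvalue Law for General Covariance

**Theorem 2 (Eigenvalue law).** Let Assumption 1 hold. For every $\zeta$ with $\alpha>0$ there is exactly one nonzero $q\in\mathbb R^3$ with $q_3\ge0$ such that

$$(b,0,0)=\rho\,q^\dagger+\big\langle\sigma(\zeta_k-\sigma q)^\dagger\big\rangle,\qquad
\omega:=\frac{\rho}{|q|^2}-\Big\langle\frac{\sigma^2}{|\zeta_k-\sigma q|^2}\Big\rangle\ge0.\tag{4}$$

The field $J=\langle(\zeta_k-\sigma q)^\dagger\rangle$ is continuous in $\zeta$.

As $d\to\infty$, $\mu_A$ converges weakly in probability to a deterministic law $\mu$. On $0<|z|<1$, in the coordinates $(\alpha,\theta)$ and in the sense of distributions,

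$$\mu=\frac1{2\pi}\big(\partial_\alpha J_1+\partial_\theta J_2\big).\tag{5}$$

Any remaining mass is an atom at $z=1$. The support lies in a region $|1-z|\le C(1-|z|)$.

*Proof sketch.* Up to an explicit factor, $\det(z-A)$ is the determinant of an $m\times m$ matrix that converges to $b-\sum_k\mathbf g_k/\zeta_k$. Here the $\mathbf g_k$ are free copies of the limiting Gram matrix. Their $R$-transforms give (4) (Appendix A). Each late update then restores one singular value to a truncated determinant, at a total cost that vanishes with the truncation (Appendix B).

## 4 Main Result II: Exact Density for Isotropic Data

**Theorem 3 (Isotropic density).** Let $\Sigma=I$, and define

$$x=\Big(b-\frac1{4b}\Big)t+\frac{p-\rho}{2b},\qquad 
\mathcal D=\{(r,y)\in(0,\infty)\times\mathbb R/2\pi\mathbb Z:\ |x|<r\}.$$

The map $\alpha=2bt$, $\theta=y-h\sin y$ is a diffeomorphism of $\mathcal D$ onto its image. On the open unit disc, $\mu$ is the push-forward under this map of the measure on $\mathcal D$ with density

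$$\frac1{2\pi rt}\left[\frac{\rho(1-h^2)}{4b}+\Big(b+\frac1{4b}\Big)h^2(p-1)+\Big(b-\frac1{4b}\Big)(p-h^2)h\cos y\right].\tag{6}$$

At $\eta=1$ the last term vanishes.

**Corollary 4 (Cycloid law).** Let $\Sigma=I$ and $\eta=1$, and let $r_\rho\ge0$ solve $|r\coth r-\rho|=r$. Then $\mu$ has an atom of mass $(1-\rho)_+$ at $1$. The rest of $\mu$ is the distribution of $\exp(he^{iy}-p-iy)$, where $r>r_\rho$ has density

$$\frac\rho2\Big(\frac1{r^2}-\frac1{\sinh^2r}\Big)+\frac{r\coth r-1}{\sinh^2r},\tag{7}$$

of total mass $\min(1,\rho)$, and $y/r$ is an independent standard Cauchy variable.

For $\rho=1$, the support is the closed region enclosed by the curve whose $(\alpha,\theta)$ coordinates form the cycloid $(1-\cos y,\ y-\sin y)$.

Appendix C proves both statements.

### 4.1 What the Moment Identity Hides

Schur's inequality gives $\frac1d\|g(A)\|_F^2\ge\int|g|^2d\mu_A$ for every polynomial $g$. Take the Chebyshev extrapolation $g(z)=T_n(2z-1)$. On the FlipFlop matrix $A^\top A$ it has norm at most $1$. On $A$, its large-$d$ loss grows exponentially in $n$, because $\mu$ has mass off $[0,1]$. Yet in the setting of (2), the two normalized traces have the same limit.

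## 5 Main Result III: The Cusp Under Power-Law Spectra

Let $\mu_H$ be the limiting eigenvalue distribution of $H=\sum_ju_ju_j^\top$. We impose the power-law condition used by De Sa et al. (2026), following Velikanov and Yarotsky (2024). Angles $\theta$ are taken in $(-\pi,\pi]$.

**Theorem 5 (Power-law cusp).** Let Assumption 1 hold with $\rho=1$. Suppose that $\mu_H([0,\lambda])\sim Q\lambda^\beta$ as $\lambda\downarrow0$, with $\beta\in(0,1)$. Put

$$\chi=\int\sigma^2d\nu,\qquad \Theta(\alpha)=\frac{\pi\beta Q\chi}{6}\,b^{\beta-2}\alpha^{1+\beta}.$$

1. As $s\downarrow0$, $\mu(0<\alpha\le s)\sim Q(bs)^\beta$.
2. On the support of $\mu$, $|\theta|\le(1+o(1))\Theta(\alpha)$ as $\alpha\downarrow0$.
3. Under $\mu$ conditioned on $0<\alpha\le s$, the pair $(\alpha/s,\ \theta/\Theta(s))$ converges in law to the density $\frac\beta2x^{-2}$ on $\{0<x\le1,\ |y|\le x^{1+\beta}\}$.

The proof is in Appendix D. Undoing the scaling in part 3 gives the density $3b^2/(\pi\chi\alpha^2)$, in which $Q$ and $\beta$ have cancelled. Hyperbolic area on the disc is $d\alpha\,d\theta/\sinh^2\alpha$, and $d/\chi\sim(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. This gives (3). As a check, letting $r,y\to0$ in (6) with $\rho=1$ yields the same constant.

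### 5.1 The $\sqrt2$ Factor: A Spectral Interpretation

A mode that survives $n$ epochs has $\alpha=O(1/n)$, so it turns through only $O(n^{-\beta})$ radians in that time. Parts 1 and 2 therefore give

$$\int_{|z|<1}|z|^{2n}d\mu\sim Q\,\Gamma(\beta+1)\Big(\frac b{2n}\Big)^\beta,\qquad
\int_{|z|<1}z^nd\mu\sim Q\,\Gamma(\beta+1)\Big(\frac bn\Big)^\beta.$$

For isotropic data, $\beta=1/2$ and $Q=2/\pi$. The first expression becomes $\sqrt{b/(2\pi n)}$, which is the shuffle-once test loss of De Sa et al. Thus Schur's inequality is sharp to leading order. At $\eta=1$ the second expression is, by (2), their FlipFlop test loss. Their factor $\sqrt2$ between the two methods is the ratio of these two integrals against the same cusp.

## 6 Discussion

### 6.1 Limitations

1. **Gaussian rows.** We use rotation invariance in the sample index and Gaussian anti-concentration.
2. **Macroscopic statements.** We take $d\to\infty$ first and do not exclude $o(d)$ outlying eigenvalues.
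3. **Range of exponents.** Square Gaussian data always have $\beta\le1/2$ (Appendix D, Step 1). Theorem 5 does not address larger exponents.

### 6.2 Open Problems

1. **Discrete data.** Does the cycloid law hold for rows with independent random signs?
2. **Fixed datasets.** Does an analogue of (3) hold for a fixed incoherent dataset when only the order is random?

## Appendix A. Free Probability Derivations

### A.1 From the product to a Gram matrix

Let $U$ have rows $u_j^\top$, and write $G=UU^\top=I+L+L^\top$ with $L$ strictly lower triangular. Let $\psi$ be the $1$-periodic function with

$$\psi(s)=\frac{e^{\zeta s}}{e^\zeta-1}\quad(0<s<1),\qquad \psi(0)=\tfrac12\coth\tfrac\zeta2.$$

Its Fourier coefficients are $1/\zeta_k$, and $\psi(0)=\sum_k1/\zeta_k$. Define the $m\times m$ matrix

$$M_{jl}=b\,\delta_{jl}-\psi\big((j-l)/m\big)G_{jl}.$$

**Lemma 6.** We have $\det(z-A)=\eta^m(z-1)^d\det M$. With probability tending to one:

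- (a) $\|M\|\le C$;
- (b) $\Pi_\ell(z-A)\ge C^{-\ell}\eta^m|1-z|^d\,\Pi_\ell(M)$ for all $\ell\le\min(d,m)$;
- (c) every eigenvalue $z'$ of $A$ satisfies $|1-z'|\le C(1-|z'|)$.

*Proof.* **Step 1: Algebra.** Put $N=I/\eta+L$. An epoch started at $w$ subtracts $\sum_jc_ju_j$, where $Nc=Uw$. Hence $A=I-U^\top N^{-1}U$. Sylvester's identity gives the determinant formula with $M$ replaced by

$$M_0=N+\frac G{z-1}=\big(b-\psi(0)\big)I-\frac{zL+L^\top}{1-z}.$$

Conjugating $M_0$ by $\operatorname{diag}(e^{\zeta j/m})$ gives $M$. This diagonal matrix has condition number at most $e^\alpha$.

**Step 2: Norms.** For real unit vectors $v,v'$, the sum $\sum_{j>l}v_jv'_l\,x_j^\top x_l$ is a centered Gaussian quadratic form. Its matrix has operator norm and squared Frobenius norm at most $C/d$. By Bernstein's inequality it exceeds $s\ge1$ with probability at most $2e^{-cds}$.

A net argument, together with $\max_j\big||x_j|-1\big|\to0$, gives $\|L\|\le C$. This proves (a) and $\|U\|\le C$. Also $\|N^{-1}\|\le1/b$, because $N+N^\top=2bI+G$.

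**Step 3: Truncated determinants.** By continuity in $z$ we may assume that $z-A$ is invertible. The Woodbury identity reads

$$M_0^{-1}=N^{-1}-N^{-1}U(z-A)^{-1}U^\top N^{-1}.$$

Since $s_j((z-A)^{-1})\ge1/2$, it implies $s_j(M^{-1})\le Cs_j((z-A)^{-1})$. Part (b) follows from $\Pi_\ell(Y)=|\det Y|\prod_{j\le\ell}s_j(Y^{-1})$.

**Step 4: Eigenvalues.** If $z'\ne1$ is an eigenvalue, some unit vector $v$ satisfies $Gv=(1-z')Nv$. With $g=v^*Gv$, this gives

$$g\le|1-z'|\,\|N\|,\qquad \frac{1-|z'|^2}{|1-z'|^2}\,g=2b.$$

Eliminating $g$ proves (c). ∎

### A.2 The regularized determinant

Write $n_k=|\zeta_k-\sigma q|^2$. Let $(4_\varepsilon)$ denote (4) with left side $(b,0,\varepsilon)$. Its equation can be rewritten as

$$(b,0,\varepsilon)=\omega q+\langle\sigma\zeta_k/n_k\rangle.\tag{8}$$

In particular, $\omega q_3=\varepsilon$. The equation says that $q$ is a critical point of

$$\Phi=2bq_1+2\varepsilon q_3-2\rho-\rho\log\frac{|q|^2}{\rho^2}+\Big\langle\log\frac{n_k}{|\zeta_k|^2}\Big\rangle.$$

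We use two standard facts.

- An orthogonally invariant random symmetric matrix and a deterministic diagonal matrix, with bounded norms and limiting distributions, are asymptotically free (Collins and Śniady, 2006).
- Let $\mathbf g_k$ be finitely many free self-adjoint variables with common free cumulants $\kappa_j$ under a trace $\tau$. Let $C_k$ be Hermitian $2\times2$ matrices. For small $\|Z^{-1}\|$, the matrix $\mathcal G=(\mathrm{id}\otimes\tau)\big[(Z-\sum_kC_k\otimes\mathbf g_k)^{-1}\big]$ satisfies $Z=\mathcal G^{-1}+\sum_k\sum_{j\ge1}\kappa_jC_k(\mathcal GC_k)^{j-1}$ (Mingo and Speicher, 2017, Chapters 9–10).

**Lemma 7.** The singular value distribution of $M$ converges in probability. For $\varepsilon>0$, the system $(4_\varepsilon)$ has a solution with $q_3>0$, and at this solution

$$\tfrac1d\log\det(MM^*+\varepsilon^2)\to\Phi\ \text{ in probability},\qquad
\nabla_\zeta\Phi=2(J_1,J_2)-2\sum_k\zeta_k^\dagger.$$

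*Proof.* **Step 1: Fourier truncation.** Let $D=\operatorname{diag}(e^{2\pi ij/m})$. Replacing $\psi$ by its partial Fourier sum $\psi_K$ turns $M$ into

$$M_K=bI-\sum_{|k|\le K}\zeta_k^{-1}D^kGD^{-k}.$$

Since $\mathbb E(x_j^\top x_l)^2\le C/d$ for $j\ne l$, on the event $\min_j|x_j|\ge1/2$ the expectation of $\frac1m\|M-M_K\|_F^2$ is at most

$$|\psi(0)-\psi_K(0)|^2+C\|\psi-\psi_K\|_{L^2}^2+o(1).$$

This tends to zero as $d\to\infty$ and then $K\to\infty$.

**Step 2: Freeness.** The matrix $G$ is within $o(1)$ in norm of the orthogonally invariant matrix $(x_j^\top x_l)_{jl}$. Its limit $\mathbf g$ is compound free Poisson, with $\kappa_j=\rho^{j-1}\int\sigma^jd\nu$. The matrix $D$ converges to a Haar unitary $\mathbf d$ free from $\mathbf g$.

It follows directly from the definition of freeness that the variables $\mathbf g_k=\mathbf d^k\mathbf g\mathbf d^{-k}$ are free. The series $\mathbf M=b-\sum_k\mathbf g_k/\zeta_k$ converges in $L^2(\tau)$. By Step 1 and the Hoffman–Wielandt inequality, the singular value distribution of $M$ converges to that of $\mathbf M$. Lemma 6(a) shows that $\mathbf M$ is bounded.

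**Step 3: The equation.** Define

$$a=q_1+iq_2=\rho\,\tau\big[\mathbf M^*(\mathbf M\mathbf M^*+\varepsilon^2)^{-1}\big],\qquad
q_3=\rho\varepsilon\,\tau\big[(\mathbf M\mathbf M^*+\varepsilon^2)^{-1}\big]>0.$$

First use these definitions with the series truncated at $K$, and apply the second fact with

$$Z=\begin{pmatrix}i\varepsilon&b\\b&i\varepsilon\end{pmatrix},\quad
C_k^{-1}=\begin{pmatrix}0&\bar\zeta_k\\\zeta_k&0\end{pmatrix},\quad\text{for which}\quad
\rho\mathcal G=\begin{pmatrix}-iq_3&\bar a\\a&-iq_3\end{pmatrix}.$$

For large $\varepsilon$ we obtain

$$Z=\mathcal G^{-1}+\sum_{|k|\le K}\int\sigma\,(C_k^{-1}-\rho\sigma\mathcal G)^{-1}d\nu.$$

Both sides are analytic in $\varepsilon>0$, since $q_3>0$ and $\zeta_k\neq0$. So the identity holds for all $\varepsilon>0$.

Let $K\to\infty$. The terms $k$ and $-k$ together are $O(k^{-2})$, so we may pass to the limit. The $(2,1)$ and $(1,1)$ entries give the equation in $(4_\varepsilon)$, and $\omega=\varepsilon/q_3>0$.

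**Step 4: The potential.** By the resolvent identity, $q$ is locally Lipschitz in $(\zeta,\varepsilon)$ for $\varepsilon>0$. Since $q$ is a critical point, we may differentiate $\Phi$ holding $q$ fixed. This gives the stated gradient, and

$$\frac{d\Phi}{d\varepsilon}=2q_3=\frac d{d\varepsilon}\,\rho\,\tau\log(\mathbf M\mathbf M^*+\varepsilon^2).$$

As $\varepsilon\to\infty$ we have $\varepsilon q\to(0,0,\rho)$, so both functions equal $2\rho\log\varepsilon+o(1)$. Hence they coincide. ∎

### A.3 Removing the regularization

For $v=(x,y,x')$, $r^2=x^2+x'^2$ and $v_k=v-(0,2\pi k,0)$, the partial fraction expansion of the cotangent gives

$$\sum_k|v_k|^{-2}=\frac1{2t},\qquad\sum_kv_k^\dagger=\frac{(x,\ h\sin y,\ x')}{2t}.\tag{9}$$

**Lemma 8.** For $\alpha,\rho>0$ and $\varepsilon\ge0$, the system $(4_\varepsilon)$ has exactly one solution with $q_3\ge0$. The functions $q$, $J$ and $\Phi$ are jointly continuous in $(\zeta,\rho,\varepsilon)$, and $|q|^2\le C(1+\alpha)$.

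*Proof.* **Step 1: Uniqueness.** Let $q\ne q'$ be solutions. Subtract their equations, use $|v^\dagger-v'^\dagger|=|v-v'|/(|v||v'|)$, and divide by $|q-q'|$. This gives

$$\frac\rho{|q||q'|}\le\Big\langle\frac{\sigma^2}{\sqrt{n_kn'_k}}\Big\rangle
\le\Big\langle\frac{\sigma^2}{n_k}\Big\rangle^{1/2}\Big\langle\frac{\sigma^2}{n'_k}\Big\rangle^{1/2}\le\frac\rho{|q||q'|}.$$

Equality holds throughout, so $\omega=\omega'=0$ and $n_k/n'_k$ is constant. Letting $k\to\infty$ shows that the constant is $1$. Hence $|q|=|q'|$, and $\zeta_k\cdot q=\zeta_k\cdot q'$ for all $k$. The $\zeta_k$ span the plane and $q_3,q_3'\ge0$, so $q=q'$, a contradiction.

**Step 2: Bounds.** Since $t\le2+r$, identity (9) and $\omega\ge0$ give

$$\rho/|q|^2\ge c/(1+\alpha+|q|).$$

This proves the upper bound on $|q|$. If $\sigma|q|\le\alpha/2$ throughout $\operatorname{supp}\nu$, the bracket in the equation of $(4_\varepsilon)$ is bounded, and hence so is $\rho/|q|$. Thus $|q|$ is bounded below, locally uniformly in the parameters.

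**Step 3: Limits of solutions are solutions.** The inequality $\omega\ge0$ passes to limits by Fatou's lemma. For small $\sigma$ we have $n_k\ge\alpha^2/4$. For $\sigma$ bounded away from zero, $\omega\ge0$ bounds $\int n_k^{-1}d\nu$. So $n_k^{-1/2}$ is bounded in $L^2(\nu)$.

The integrands in the equation, in $J$ and in $\Phi$ are therefore uniformly integrable. Their paired terms are uniformly $O(k^{-2})$ for large $k$, so all three expressions pass to the limit. Lemma 7, compactness and uniqueness now give existence at $\varepsilon=0$ and joint continuity. ∎

From now on $\varepsilon=0$. Define

$$V_\rho(z)=2\rho\log\eta+\log|1-z|^2+\Phi.$$

By (9), $\nabla_\zeta\log|1-z|^2=2\sum_k\zeta_k^\dagger-(1,0)$. Lemmas 7 and 8 therefore give

$$\nabla_\zeta V_\rho=2(J_1,J_2)-(1,0).\tag{10}$$

By monotone convergence they also give $\Phi=\rho\,\tau\log(\mathbf M\mathbf M^*)>-\infty$.

## Appendix B. Small Singular Values and the Proof of Theorem 2

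Fix a non-real $z$ with $|z|<1$, and let $d\ge4$. In the next two lemmas, $B$ is an arbitrary real contraction, $Y=z-B$, and $u,u'$ are fresh rows. Put

$$\kappa=|z|/2,\qquad\Psi_j=\max_{0\le l\le j}\kappa^l\,\Pi_l.$$

**Lemma 9 (One row restores one singular value).** Let $2\le j\le d$ and $Y'=z-(I-\eta uu^\top)B$. Then $\Psi_{j-1}(Y')\ge e^{-\Lambda}\Psi_j(Y)$, where $\Lambda\ge0$ and $\mathbb E\Lambda\le C\log(ed/j)$.

*Proof.* We have $Y'=Y+\eta uu^\top B$ and $\|Y\|\le2$. Let $l$ be the number of singular values of $Y$ below $\kappa$. The maximum defining $\Psi_j(Y)$ is attained at the index $\min(l,j)$.

**Case 1: $l\le j-2$.** Rank-one interlacing gives $\Pi_{l+1}(Y')\ge\Pi_l(Y)/2$. Hence $\Psi_{j-1}(Y')\ge\frac\kappa2\Psi_j(Y)$.

**Case 2: $l\ge j-1$.** Now $\Psi_j(Y)\le2\kappa^{j-1}\Pi_j(Y)$. Let $\mathcal R$ be the span of the right singular vectors for the $\lfloor j/2\rfloor$ smallest singular values. Let $\mathcal L$ be the span of the left singular vectors for the next $\lceil j/2\rceil$.

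Take unit vectors $f\in\mathcal L$ and $g\in\mathcal R$. Append $f$ to the top $d-j$ left singular vectors, and $g$ to the top $d-j$ right singular vectors. In these orthonormal frames $Y$ compresses to $\operatorname{diag}(s_1,\dots,s_{d-j},0)$. The corresponding minor of $Y'$ therefore gives

$$\Pi_{j-1}(Y')\ge\eta\,|f^*u|\,|u^\top Bg|\,\Pi_j(Y).$$

For unit $g\in\mathcal R$ we have $|Bg|\ge|z|-|Yg|\ge\kappa$. Optimizing over $f$ and $g$ yields

$$\Psi_{j-1}(Y')\ge\tfrac12\eta\kappa\,|P_{\mathcal L}u|\,|P_{B\mathcal R}u|\,\Psi_j(Y).$$

Both orthogonal projections have rank at least $j/3$ and are independent of $u$.

For such a projection $P_0$ and $x\sim\mathcal N(0,\Sigma/d)$, the variable $|P_0x|^2$ is a nonnegative combination of squared standard Gaussians. Concavity of the logarithm and Assumption 1 give

$$\mathbb E\log|P_0x|^2\ge\log\frac{\operatorname{tr}P_0\Sigma}d-C\ge-C\log(ed/j).$$

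Finally $\mathbb E\log|x|^2\le0$, so the same lower bound holds for $u=x/|x|$. ∎

The last singular value needs a different argument, because a single real quadratic form cannot detect the antisymmetric part of $Y^{-1}$.

**Lemma 10 (Two rows restore the last one).** Let

$$\Delta(u,u')=\det\big(z-(I-\eta u'u'^\top)(I-\eta uu^\top)B\big).$$

Then $|\Delta(u,u')|\ge e^{-\Lambda}\Psi_1(Y)$, where $\Lambda\ge0$ and $\mathbb E\Lambda\le C\log d$.

*Proof.* **Step 1: The supremum over real unit vectors.** We claim that $\sup|\Delta|\ge c\,\Pi_1(Y)$. By continuity in $B$, assume that $R=Y^{-1}$ exists. Put $\mathsf m=\sup|\Delta|/|\det Y|$ and

$$W=I+\eta BR=(1-\eta)I+\eta zR.$$

Let $S$ and $K$ be the symmetric and antisymmetric parts of $W$. The determinant lemma gives

$$\frac{\Delta(u,u)}{\det Y}=(2-\eta)\,u^\top Su-(1-\eta),$$

$$\frac{\Delta(u,u')}{\det Y}=(u^\top Su)(u'^\top Su')-(u^\top Su')^2+(u^\top Ku')^2\qquad(u\perp u').$$

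The first identity implies $\|S-s_0I\|\le C\mathsf m$, where $s_0=(1-\eta)/(2-\eta)$. The second then implies $\|K\|\le C(1+\mathsf m)$. Hence $\|R\|\le C(1+\mathsf m)$.

It remains to show that $\mathsf m\ge c$.

- If $\eta\ne1$, choose $u'\perp u$ with $u^\top Ku'=0$. These are three real linear conditions on $u'$. The second identity gives $\mathsf m\ge s_0^2-C(\mathsf m+\mathsf m^2)$, with $s_0\neq0$.
- If $\eta=1$, then $2Y^\top SY=z(Y+Y^\top)$, whose norm is at least $2|z||\operatorname{Im}z|$. So $C\mathsf m\ge\|S\|\ge c$.

Thus $\mathsf m\ge c\|R\|$, which is the claim.

**Step 2: Anti-concentration.** Write $x=\Sigma^{1/2}\xi/\sqrt d$, and likewise $x'$. The determinant is affine in each rank-one update. Hence $F=|x|^2|x'|^2\Delta(u,u')$ is a polynomial, homogeneous of degree two in each of the standard Gaussian vectors $\xi,\xi'$.

For unit $e,e'$, the value $F(e,e')$ is the coefficient of $((e\cdot\xi)^2-1)((e'\cdot\xi')^2-1)$ in the Hermite expansion of $F$. Therefore

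$$\|F\|_{L^2}\ge(\sigma_1/d)^2\sup|\Delta|\ge c\,d^{-C}\sup|\Delta|.$$

The Carbery–Wright (2001) inequality states that a real polynomial $F_0$ of degree four in independent Gaussians satisfies $\Pr(|F_0|\le s\|F_0\|_{L^2})\le Cs^{1/4}$. Apply it to the real or imaginary part of $F$, whichever has the larger norm. This gives $\mathbb E\log(\sup|\Delta|/|\Delta|)\le C\log d$. Since $\Psi_1\le2\Pi_1$, the lemma follows. ∎

### Proof of Theorem 2

The claims about $q$ and $J$ are Lemma 8. Let $V^{(d)}(z)=\frac1d\log|\det(z-A)|^2$.

**Step 1: Upper bound.** We have $|\det M|^2\le\det(MM^*+\varepsilon^2)$. Lemmas 6–8, with $\varepsilon\downarrow0$, give $V^{(d)}(z)\le V_\rho(z)+o_{\mathbb P}(1)$.

**Step 2: Lower bound.** Fix a small $\delta>0$ and put $\ell=\lfloor\delta d\rfloor$. Let $B$ be the product of the first $m-\ell-1$ updates. Apply Lemma 9 for $j=\ell,\ell-1,\dots,2$ and then Lemma 10, conditioning on the earlier rows each time. Since $\Psi_\ell\ge\kappa^\ell\Pi_\ell$,

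$$|\det(z-A)|\ge e^{-\Lambda}\,\Pi_\ell(z-B),\qquad\Lambda\ge0,\quad\mathbb E\Lambda\le Cd\,\delta\log(e/\delta).$$

Now apply Lemmas 6 and 7 to $B$, whose aspect ratio tends to $\rho-\delta$. The limiting singular value distribution of its matrix $M$ has no atom at zero, because $\Phi>-\infty$. After the smallest $\ell$ singular values are deleted, the normalized sum of the remaining logarithms therefore converges. The deleted part of the limiting integral is at most $C\delta$. Hence

$$\tfrac2d\log\Pi_\ell(z-B)\ge V_{\rho-\delta}(z)-C\delta-o_{\mathbb P}(1).$$

By Markov's inequality, $\Lambda\le d\sqrt\delta$ except with probability $C\sqrt\delta\log(e/\delta)$. Let $\delta\downarrow0$ and use continuity in $\rho$. Together with Step 1, this proves that $V^{(d)}(z)\to V_\rho(z)$ in probability for every non-real $z$ in the disc.

**Step 3: Convergence of measures.** Each $V^{(d)}$ is an average of functions $\log|z-z'|^2$ with $|z'|\le1$. It is therefore bounded in $L^2$ of the disc by a deterministic constant. By uniform integrability, $\mathbb E\|V^{(d)}-V_\rho\|_{L^1}\to0$.

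Taking Laplacians gives vague convergence of $\mu_A$ on the open disc, and (10) gives (5). By Lemma 6(c), mass can leave the open disc only through $z=1$, and the support lies in the stated region.

**Step 4: No atom at zero.** Jensen's formula and (10) give

$$\mu(|z|<e^{-\alpha})=\frac12-\frac1{2\pi}\int_{-\pi}^{\pi}J_1\,d\theta.$$

As $\alpha\to\infty$ we have $|q|=O(\sqrt\alpha)$, so (9) gives $J_1\to1/2$ uniformly in $\theta$. ∎

**Lemma 11 (Empty regions).** Suppose that on an open set of $\zeta$ we have $\omega>0$, and $\zeta_k\ne\sigma q$ for all $k$ and all $\sigma\in\operatorname{supp}\nu$. Then $\mu$ vanishes on that set.

*Proof.* Since $\omega q_3=0$, the vector $q$ is a complex number $a$. Conjugating (4) gives

$$b=\rho/a+\langle\sigma/(\zeta_k-\sigma a)\rangle.\tag{11}$$

The derivative of the right side in $a$ has modulus at least $\omega$. By the implicit function theorem, the continuous solution $a(\zeta)$ is holomorphic. So is $J_1-iJ_2=\langle1/(\zeta_k-\sigma a)\rangle$, and the divergence in (5) vanishes. ∎

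## Appendix C. Proofs for Isotropic Data

### Proof of Theorem 3

**Step 1: Solutions with $\omega=0$.** Write $\zeta-q=(x,y,-q_3)$ and $r^2=x^2+q_3^2$. By (9), the condition $\omega=0$ says that $|q|^2=2\rho t$. The first two components of (4) then read

$$\alpha=2bt,\qquad\theta=y-h\sin y,$$

and the third holds automatically. Since $r^2+h^2\sin^2y=t(2p-t)$,

$$|q|^2=4b^2t^2-4btx+t(2p-t).$$

Setting this equal to $2\rho t$ gives the stated formula for $x$.

Conversely, every $(r,y)$ with $|x|\le r$ and $t>0$ defines a solution, with $q_3=\sqrt{r^2-x^2}$. By uniqueness of $q$, the map $(r,y)\mapsto\zeta$ is a bijection from this set onto $\{\omega=0\}$.

**Step 2: The density.** From $rp'=p-h^2$ and $rh'=h(1-p)$ we obtain

$$\frac{\partial(t,\theta)}{\partial(r,y)}=\frac{(1-h^2)t}r>0.$$

So the map is a diffeomorphism on $\mathcal D$. By (9), $(J_1,J_2)=(x,h\sin y)/(2t)$. Hence (5) says that $2\pi\mu$ is the exterior derivative of

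$$J_1\,d\theta-J_2\,d\alpha=\Big(\text{const}+\frac{p-\rho}{4bt}\Big)d\theta-\frac bt(y-\theta)\,dt.$$

The derivatives of the two terms have $dr\wedge dy$ coefficients

$$\frac{\rho(1-h^2)+h^2(p-1)-(p-h^2)h\cos y}{4brt}\quad\text{and}\quad
\frac{b\,[h^2(p-1)+(p-h^2)h\cos y]}{rt}.$$

Their sum gives (6).

**Step 3: No other mass.** For $\nu=\delta_1$ the denominators $n_k$ never vanish, so $\omega$ is continuous. Lemma 11 shows that $\{\omega>0\}$ has no mass.

The remaining set is the image of $\{x^2=r^2\}$. This is a proper real-analytic set, so its image has $\sigma$-finite length. By (5) and continuity of $J$, a disc of radius $s$ has mass $o(s)$, locally uniformly. Sets of $\sigma$-finite length therefore have no mass. ∎

### Proof of Corollary 4

For $b=1/2$ we have $x=p-\rho$ and $\zeta=p+iy-he^{iy}$. As $r$ increases, $p-r$ decreases from $1$ to $0$, and $p+r$ increases from $1$ to $\infty$. Hence $\mathcal D=\{r>r_\rho\}$.

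The density (6) is the product of (7) and $\frac{\sinh r}{2\pi(\cosh r-\cos y)}$. The latter is the Cauchy density of scale $r$, wrapped on the circle. The integral of (7) over $(r,\infty)$ is

$$\frac{1+\rho}2(1-\coth r)+\frac\rho{2r}+\frac r{2\sinh^2r}.$$

This equals $1$ when $\rho=p+r$, and it equals $\rho$ when $\rho=p-r$. That identifies the atom.

For $\rho=1$, the curves of constant $r$ are disjoint graphs over $\theta$. They move continuously from the cycloid at $r=0$ to $\alpha=\infty$, and (7) is positive. That identifies the support. ∎

## Appendix D. Proof of the Power-Law Cusp Theorem

**Step 1: Transfer the edge condition to $\nu$.** Put $f(w)=\int\frac w{w+\sigma}d\nu$. For $\rho=1$, the Marchenko–Pastur (1967) equation states that

$$\int\frac x{x+\lambda}\,d\mu_H(\lambda)=f(w)\quad\text{when }x=wf(w),\ w>0.$$

The left side is asymptotic to $Q_1x^\beta$ as $x\downarrow0$, where $Q_1=\pi\beta Q/\sin\pi\beta$. Hence

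$$f(w)\sim Q_1^{1+\gamma}w^\gamma,\qquad\gamma=\beta/(1-\beta).$$

Since $f(w)\ge cw$ for small $w>0$, necessarily $\gamma\le1$, that is, $\beta\le1/2$.

For $w=|w|e^{i\phi}$ we have $|f(w)|\le f(|w|)/\cos(\phi/2)$. By Vitali's theorem, the asymptotic and its derivative therefore hold uniformly on every sector $|\phi|\le\phi_0<\pi$. Define $I_j=\int\sigma^j|w+\sigma|^{-2}d\nu$. On such a sector, $I_0=O(|w|^{\gamma-2})$ and

$$\begin{aligned}
I_1&=\frac{\operatorname{Im}f}{\operatorname{Im}w}=Q_1^{1+\gamma}|w|^{\gamma-1}\Big(\frac{\sin\gamma\phi}{\sin\phi}+o(1)\Big),\\
1-I_2&=\frac{\operatorname{Im}(wf)}{\operatorname{Im}w}=Q_1^{1+\gamma}|w|^{\gamma}\Big(\frac{\sin(1+\gamma)\phi}{\sin\phi}+o(1)\Big),
\end{aligned}\tag{12}$$

with limits understood at $\phi=0$. At fixed $|w|$, the quantity $I_2$ increases with $\phi\in[0,\pi]$. Consequently,

$$w\to0\ \text{ and }\ I_2\le1\quad\Longrightarrow\quad\phi\le\phi_*+o(1),\qquad\phi_*=\frac\pi{1+\gamma}=\pi(1-\beta).\tag{13}$$

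**Step 2: The equations near $\zeta=0$.** By Theorem 2, it suffices to let $\zeta\to0$ in a fixed sector $|\theta|\le C\alpha$. We argue along an arbitrary such sequence, so the estimates are uniform.

First, $q\to0$. Otherwise, since $q$ is bounded, a subsequence converges to some $q_0\ne0$. Fatou's lemma preserves $\omega\ge0$. But in the limit the term $k=0$ alone equals $|q_0|^{-2}$, and the other terms are positive, a contradiction.

Taylor expansion now gives, uniformly in $\sigma$,

$$\sum_{k\ne0}\frac1{n_k}=O(1),\qquad\sum_{k\ne0}\frac{2\pi k}{n_k}=(\theta-\sigma q_2)\Big(\frac16+o(1)\Big).$$

Define $w=|w|e^{i\phi}$, with $\phi\in[0,\pi]$, by $|w|=|\zeta|/|q|$ and $\cos\phi=-\zeta\cdot q/(|\zeta||q|)$. Then $n_0=|q|^2|w+\sigma|^2$, and $\omega\ge0$ gives $I_2\le1$. Equation (8) and the definition of $\omega$ become

$$b=\omega q_1+\alpha\big(I_1/|q|^2+O(1)\big),\tag{14}$$

$$0=\big(\omega+\chi/6+o(1)\big)q_2+\theta\big(I_1/|q|^2+O(1)\big),\tag{15}$$

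$$1-I_2=|q|^2\big(\omega+O(1)\big).\tag{16}$$

**Step 3: Solve to leading order.** We prove three claims: $w\to0$ always; $\omega=0$ forces $\theta=o(\alpha)$; and whenever $\theta=o(\alpha)$,

$$\phi\to\phi_*,\qquad(Q_1|w|)^{1+\gamma}\sim b\alpha,\qquad I_1/|q|^2\sim b/\alpha.\tag{17}$$

If $\theta=o(\alpha)$ and $\phi\to\phi_*$, the last two relations are equivalent. This follows from (12), since $\sin\gamma\phi_*=\sin\phi_*$.

*Suppose that $\omega=0$.* Equation (14) gives $I_1/|q|^2\sim b/\alpha$, so $|w|^2I_1=O(\alpha)$. Since $|w|^2I_1\ge\int\sigma|w|^2(|w|+\sigma)^{-2}d\nu$, we get $w\to0$, and (13) applies. Equation (15) and $q\to0$ give $\theta=o(\alpha)$. By (16) and $\alpha\le|w||q|$,

$$1-I_2=O(|q|^2)=O(\alpha I_1)=o(|w|I_1)=o(|w|^\gamma).$$

By (12), this forces $\phi\to\phi_*$.

*Suppose that $\omega>0$.* Then $q=a\in\mathbb C$, and $\tilde w=-\zeta/a$ equals $w$ or $\bar w$. The terms $k\ne0$ of (11) sum to $o(1)$, so $f(\tilde w)=a(b+o(1))\to0$. Moreover,

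$$\int\Big|\frac w{w+\sigma}\Big|^2d\nu=2\operatorname{Re}f(\tilde w)+I_2-1\le2\operatorname{Re}f(\tilde w).$$

Hence $w\to0$, and (13) applies. Therefore $(Q_1\tilde w)^{1+\gamma}\sim\tilde wf(\tilde w)\sim-b\zeta$. For $\theta=o(\alpha)$, this and (13) give (17).

**Step 4: The field across the cusp.** Let $\theta=o(\alpha)$. By (17), $|q|\sim Q_1(b\alpha)^\beta/b$, and the angle between $q$ and the first axis tends to $\pi\beta$. Thus

$$v:=\sqrt{q_2^2+q_3^2}\sim\frac{\pi\beta Q(b\alpha)^\beta}b=\frac{6b\,\Theta(\alpha)}{\chi\alpha}.$$

Equation (15) becomes

$$\Big(1+\frac{6\omega}\chi+o(1)\Big)\frac{q_2}v=-\frac\theta{\Theta(\alpha)}(1+o(1)).\tag{18}$$

We always have $|q_2|\le v$, with equality if $\omega>0$. Hence $q_2/v=-\operatorname{clip}(\theta/\Theta(\alpha))+o(1)$, where $\operatorname{clip}$ truncates to $[-1,1]$.

The terms $k\neq0$ of $J$ sum to $o(1)$, so $J=(I_0\zeta-I_1q)/|q|^2+o(1)$. Here $I_0/|q|^2=O(\alpha^{\beta-2})$. Therefore

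$$J_1=O(\alpha^{\beta-1}),\qquad
J_2=\pi\beta Qb^\beta\alpha^{\beta-1}\Big(\operatorname{clip}\frac\theta{\Theta(\alpha)}+o(1)\Big).\tag{19}$$

**Step 5: Recover the measure.** By Step 3 and (18), $\omega=0$ forces $|\theta|\le(1+o(1))\Theta(\alpha)$. In the rest of the sector $\omega>0$, and (13) shows that no denominator $n_k$ vanishes. Lemma 11 proves part 2.

Let $g$ be smooth and compactly supported in $(0,\infty)\times\mathbb R$. Substitute $\alpha=sx$ and $\theta=\Theta(s)y$ in (5):

$$\int g\Big(\frac\alpha s,\frac\theta{\Theta(s)}\Big)d\mu
=-\frac1{2\pi}\iint\big(\Theta(s)J_1\,\partial_xg+sJ_2\,\partial_yg\big)\,dx\,dy.$$

By (19), the first term is $O(s^{2\beta})$. In the second term, insert (19) and integrate by parts in $y$. The result is

$$Q(bs)^\beta\Big(\iint_{|y|\le x^{1+\beta}}g(x,y)\,\frac\beta{2x^2}\,dx\,dy+o(1)\Big).$$

This is vague convergence of the rescaled measure on $\{x>0\}$. Together with part 2, it gives

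$$\mu(s/2<\alpha\le s)\sim(1-2^{-\beta})\,Q(bs)^\beta.$$

Summing over dyadic intervals proves part 1. The limiting density has mass one on $\{0<x\le1\}$, so part 3 follows. ∎
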